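# State-dependent operator averages: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator-averaged iterations replace the scalar relaxation parameter of the Krasnosel'skiĭ–Mann scheme by a matrix. It is natural to compute this matrix from the current iterate, but the usual theory limits how much it may vary and does not tell which such rules are safe. We determine all the smooth ones. A rule gives convergence for every nonexpansive operator if and only if its inverse is a scalar function times a Hessian, so the geometry of mirror descent is necessary as well as sufficient. If convergence is required only for contractions, exactly one further family appears, in dimension three and higher. It comes from Killing tensors, and it makes the residual decrease instead of a distance to the solution. Every other rule fails on the Douglas–Rachford operator of a line and a hyperplane, however small the step.

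## I. Introduction

Splitting methods reduce convex minimization and saddle-point problems to finding a fixed point of a nonexpansive operator $R$. The Krasnosel'skiĭ–Mann (KM) scheme finds one by moving a fraction of the way from $x$ to $R(x)$. Simões [1], building on [2], replaces that fraction by a matrix, called an operator average, which can carry second-order information. When the matrix is computed from the current iterate, the method reads

$$x^{k+1}=x^k+\lambda\,\Lambda(x^k)\big(R(x^k)-x^k\big),\qquad \lambda>0. \tag{1}$$

Scalar averaging is useful because it converges whatever the operator $R$ is. We ask which rules $\Lambda(\cdot)$ keep this property. Subsection I-A fixes the notation, Subsection I-B gives the motivation, and Subsection I-C summarizes the answer.

### A. Notation

Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is nonempty, open and convex. A *field* is a $C^\infty$ map from $\Omega$ to the symmetric positive-definite matrices. The rule $\Lambda$ is a field, and $M=\Lambda^{-1}$. We write $M_x(u,v)=\langle M(x)u,v\rangle$, often omitting $x$, and $\partial_uM$ for the derivative in the direction $u$. The Euclidean norm is $|\cdot|$.

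An *orbit* is a sequence generated by (1), and $x^+$ is the successor of $x$. The *residual* of $R:\mathbb R^n\to\mathbb R^n$ is $F=I-R$. If $R$ is $q$-Lipschitz with $q\le1$, then

$$\langle F(x)-F(y),x-y\rangle\ \ge\ \max\big\{\tfrac12|F(x)-F(y)|^2,\ (1-q)|x-y|^2\big\}. \tag{2}$$

### B. Background

The convergence theorem of [1] concerns averages $\Lambda^k$ with $\epsilon I\preceq\Lambda^k\preceq(1-\epsilon)I$ and $(1+\eta^k)\Lambda^{k+1}\succeq\Lambda^k$, where $\{\eta^k\}$ is summable. For $\Lambda^k=\Lambda(x^k)$, the last condition is a statement about the orbit, which is not known in advance. This affects a method proposed in [1] itself, where the average is the inverse regularized Hessian of the smooth term. That paper leaves open how to choose the averages automatically and how far its assumptions can be weakened.

With a constant average, two quantities decrease along the orbit: the distance to any fixed point, and the size of the residual [1], [3]. When the average varies, either can be lost.

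### C. Contributions and outline

We show that a rule converges for all contractions only if it preserves a version of one of these two quantities. Preserving the first leads to Hessians, and preserving the second leads to Killing tensors (Theorem 1). Only the first suffices for all nonexpansive operators (Theorem 2). We assume no Lyapunov function: both structures are deduced from convergence alone.

Section II discusses related work. Section III states the results, Section IV gives examples, and Section V concludes. Appendix A collects the geometric tools and Appendix B contains the proofs.

## II. Related work

Variable-metric methods are usually analyzed through the quasi-Fejér monotonicity of Combettes and Vũ [4], on which [1] and [5] rely. Recent work learns the metric from the history of the iteration [6], [7]. These results give sufficient conditions. A uniqueness result of another kind, for a split preconditioner of linear systems, appears in [8].

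The sufficiency of Hessian geometry is the classical theory of mirror descent and Bregman monotonicity [9], [10]. Iteration (1) is the Euler scheme of the Riemannian flow $\dot x=-\Lambda(x)F(x)$. Mertikopoulos and Sandholm [11] study this flow in games, and prove global convergence in strictly contractive games for Hessian metrics. Non-Hessian metrics are considered for minimization in [12].

The closest earlier result is due to Alvarez, Bolte and Brahic [13]. They characterize Hessian metrics as those for which every vector field $x\mapsto x-z$ is a gradient. That identifies when one particular proof of convergence is available. It does not say whether other metrics converge for other reasons, and Theorem 1 shows that some do. Hofbauer and Sandholm [14] give an example of cycling for game dynamics, of a different form, that lack an integrability property. Lyapunov functions built from the residual appear there and in the passivity theory of [15].

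Killing tensors are classical [16], and so is the splitting of the derivative of a symmetric tensor into a Killing and a Codazzi part [17]. Our counterexamples use three known tools: the first Lyapunov quantity of a planar focus, the area rule for holonomy [18], and the form of the Douglas–Rachford operator for subspaces [19]. To our knowledge, the necessity statements, the dichotomy of Theorem 3 and the use of Killing tensors as operator averages are new.

## III. A classification of state-dependent averages

**Definition 1 (Admissible fields).** Let $q\in[0,1]$. The field $\Lambda$ is *$q$-admissible* if, for every compact $S\subset\Omega$, there is $\bar\lambda>0$ with the following property. Whenever $0<\lambda\le\bar\lambda$ and $R$ is $q$-Lipschitz with a fixed point in $S$, every orbit that stays in $S$ converges to a fixed point of $R$.

This is a weak requirement, since it allows small steps and takes boundedness for granted. Proposition 1 and Corollary 1 also give global statements.

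**Definition 2 (The two types).** The field $\Lambda$ is of *Hessian type* if $\Lambda=\phi\,(\nabla^2h)^{-1}$ for smooth functions $\phi>0$ and $h$. It is of *Killing type* if $\Lambda=\phi K^{-1}$ for a smooth $\phi>0$ and a field $K$ satisfying
$$\partial_vK(v,v)=0\quad\text{for all }v\in\mathbb R^n.$$
Such a $K$ is called a Killing field. The condition says that $K_{x+tv}(v,v)$ does not depend on $t$.

**Theorem 1.** *A field is $q$-admissible for every $q<1$ if and only if it is of Hessian type or of Killing type.*

**Theorem 2.** *A field is $1$-admissible if and only if it is of Hessian type.*

For $n=2$, Killing type implies Hessian type. For $n\ge3$ it does not [cf. Subsection IV-C]. The sufficiency in both theorems comes from the following estimates.

**Proposition 1.** *Let $S\subset\Omega$ be compact and convex. Let $R$ be $q$-Lipschitz with a fixed point $z\in S$, and let $x,x^+\in S$. There is $c>0$, depending only on $\Lambda$ and $S$, such that the following hold for all $\lambda$ below a threshold that depends only on $\Lambda$, $S$ and $q$.*

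1) *If $\Lambda$ is of Hessian type and $q=1$, then $D_z(x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$ satisfies*
$$D_z(x^+)\le D_z(x)-c\lambda|F(x)|^2. \tag{3}$$
*Consequently, $\Lambda$ is $1$-admissible.*

2) *If $\Lambda$ is of Killing type and $q<1$, then $E(x)=\langle K(x)^{-1}F(x),F(x)\rangle$ satisfies*
$$E(x^+)\le\big(1-c(1-q)\lambda\big)E(x). \tag{4}$$
*Consequently, $\Lambda$ is $q$-admissible. If $\Omega=\mathbb R^n$, the orbit of any starting point converges linearly once $\lambda$ is small enough.*

### A. An obstruction in the plane

For an affine plane $\Pi$ that meets $\Omega$, the *section* $M^\Pi$ is the restriction of the bilinear form $M$ to points of $\Omega\cap\Pi$ and vectors parallel to $\Pi$. We call it *integrable* if it is a positive function times a Hessian on $\Omega\cap\Pi$.

**Proposition 2.** *Suppose that some section of $M$ is not integrable. Then there are a line and a hyperplane meeting at a single point $z$, a compact set $S\subset\Omega$ containing $z$, and $\bar\lambda>0$ with the following property. If $R$ is the Douglas–Rachford operator of the line and the hyperplane, then for every $\lambda\in(0,\bar\lambda]$ some orbit stays in $S$ and does not converge. This $R$ is an affine contraction. If $\Lambda\preceq I$, one can take $\bar\lambda=1$.*

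The next result is the core of the classification. Integrability of all sections does not force Hessian type, but it leaves only one alternative.

**Theorem 3.** *All sections of $M$ are integrable if and only if $\Lambda$ is of Hessian type or of Killing type.*

### B. Drift along the set of fixed points

A Killing field controls the residual. It does not prevent the iterates from drifting along a set of fixed points while they circle around it.

**Proposition 3.** *Suppose that $\Lambda$ is of Killing type and not of Hessian type. There is a compact $S\subset\Omega$ such that, for every sufficiently small $\lambda$, some nonexpansive operator with a fixed point in $S$ has an orbit that stays in $S$ and does not converge.*

### C. Uniformly bounded averages

Under two-sided bounds such as those of [1], the classification becomes a global alternative.

**Corollary 1.** *Let $\Omega=\mathbb R^n$ and $mI\preceq\Lambda\preceq I$ with $m>0$. Exactly one of the following holds.*

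1) *The field is of Hessian type. For every ball there is $\bar\lambda>0$ such that (1) converges to a fixed point whenever $\lambda\le\bar\lambda$, $R$ is nonexpansive, and the ball contains $x^0$ and a fixed point of $R$.*

2) *There are a line and a hyperplane meeting at a single point, and a nonempty open set of starting points, from which the orbits for their Douglas–Rachford operator stay away from that point for every $\lambda\in(0,1]$.*

**Remark.** The proofs are unaffected by a continuous remainder $O(\lambda^2|F(x)|^2)$ in (1). Theorems 1 and 2 therefore hold for every smooth update $x^+=G(x,\lambda(R(x)-x))$ with $G(x,0)=x$ whose derivative in the second argument at $0$ is a field $\Lambda(x)$. For small $\lambda$, the proof of Proposition 2 even tolerates a continuous remainder $O(\lambda^2|F(x)|)$, because its inequalities have margins of order $\lambda$. Extragradient steps, implicit steps and regularized Newton steps $-\lambda(M+\lambda F')^{-1}F$ thus meet the same obstruction.

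## IV. Examples

### A. Inverse Hessians

Let $f\in C^\infty(\mathbb R^n)$ be convex with a Lipschitz gradient, and let $\epsilon>0$. The rule $\Lambda=\epsilon(\nabla^2f+\epsilon I)^{-1}$ is of Hessian type and satisfies the bounds of Corollary 1. Hence the Hessian-averaged forward–backward method of [1] converges for small $\lambda$ when the Hessian is recomputed at every iterate. No assumption on the variation of the averages along the orbit is needed.

### B. Diagonal averages

A diagonal rule is $q$-admissible for every $q<1$ if and only if its entries have the form $\phi(x)\psi_i(x_i)$. Indeed, the $i$-th entry of a diagonal Hessian depends only on $x_i$. A diagonal Killing field is constant, because the monomials in $\sum_{i,k}\partial_kK_{ii}\,v_i^2v_k$ are distinct.

Replacing a Hessian by its diagonal can therefore destroy admissibility. Take $\ell(t)=\log(1+e^t)$ and $f(x)=\ell(x_1)+\ell(x_1+x_2)+\frac12|x|^2$ on $\mathbb R^2$. The logarithm of the ratio of the diagonal entries of $\nabla^2f$ is
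$$\log\Big(1+\frac{\ell''(x_1)}{1+\ell''(x_1+x_2)}\Big).$$
It tends to $0$ as $x_1\to\infty$ for each $x_2$, and it depends on $x_2$ when $x_1=0$. So it is not a sum of a function of $x_1$ and a function of $x_2$, and this Jacobi scaling fails on some affine contraction.

### C. Killing averages

For skew-symmetric matrices $A_j$, the field $K(x)=I+\sum_j(A_jx)(A_jx)^T$ is Killing. In $\mathbb R^3$, consider
$$K_x(v,v)=|v|^2+(x_1v_2-x_2v_1)^2.$$
Suppose that $\phi K$ were a Hessian. Since $K_{33}=1$ and $K_{13}=K_{23}=0$, we would have $\partial_1\phi=\partial_2\phi=0$. Then $\partial_2K_{11}=\partial_1K_{12}$, which reads $2x_2=-x_2$, a contradiction.

Thus $\Lambda=K^{-1}$ is not of Hessian type. With small steps it finds the fixed point of every contraction from every starting point, yet it fails on some nonexpansive operator.

## V. Conclusions

A smooth state-dependent average is safe for all nonexpansive operators exactly when it is an inverse Hessian up to a scalar factor. For contractions, the Killing fields are the only addition.

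The classification concerns rules that must work for every operator in the class. Other rules may succeed on a restricted class, such as gradient steps. We have also not classified rules that are nonsmooth or that depend on past iterates, and this includes the semismooth Newton averages of [1].

## Appendix A: On Hessian and Killing fields

For a field $M$, define
$$C(u,v,w)=\partial_vM(u,w)-\partial_uM(v,w),\qquad \tau(v)=\frac1{n-1}\sum_{i=1}^nC(e_i,v,e_i),$$
where $\{e_i\}$ is any $M_x$-orthonormal basis. Set
$$B(u,v,w)=C(u,v,w)-\tau(v)M(u,w)+\tau(u)M(v,w). \tag{5}$$

By the Poincaré lemma, $M$ is a Hessian if and only if $C=0$. Replacing $M$ by $e^\psi M$ replaces $\tau$ by $\tau+d\psi$ and $B$ by $e^\psi B$. Hence **$\Lambda$ is of Hessian type if and only if $B=0$ and $d\tau=0$.**

For the other type, consider the condition that, for some linear form $\alpha$,
$$\partial_uM(u,u)=\alpha(u)M(u,u)\quad\text{for all }u. \tag{6}$$
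The form $\alpha$ is recovered by taking a trace of the cubic on the left. So the set of points where (6) holds is closed in $\Omega$, and $\alpha$ is the restriction of a smooth one-form. If $\alpha=d\beta$, then $e^{-\beta}M$ is Killing. Hence **$\Lambda$ is of Killing type if and only if (6) holds everywhere and $d\alpha=0$.**

A Killing field on a convex open set satisfies
$$K_x(x-y,x-y)=K_y(x-y,x-y). \tag{7}$$
Differentiating twice in $y$ gives $2K_x$ on the left and a polynomial in $x$ on the right. So $K$ is a polynomial, and its extension satisfies (7) on all of $\mathbb R^n$.

## Appendix B: Proofs

### Preliminary results

**Lemma 1.** *At a given point, $B=0$ under either of the following conditions, each required for all $M_x$-orthonormal triples:*

a) $C(e_1,e_3,e_1)=C(e_2,e_3,e_2)$;

b) $C(e_1,e_2,e_3)=0$.

*In particular, $B=0$ when $n=2$.*

*Proof.* Assume a), and fix $v\ne0$. The quadratic form $u\mapsto C(u,v,u)$ on the $M_x$-orthogonal complement of $v$ has all its eigenvalues equal. Since $C(v,v,v)=0$, their common value is $\tau(v)$. So $B(u,v,u)=0$ when $M(u,v)=0$. Since $B(u,u,u)=0$, the same holds for all $v$.

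Thus $B$ is antisymmetric in its first and third arguments, as well as in its first two. Its cyclic sum vanishes by (5), so $B=0$.

Condition b) implies a). Indeed, with $u=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$,
$$C(e_1,e_3,e_1)-C(e_2,e_3,e_2)=C(u,e_3,w)+C(w,e_3,u).\qquad\blacksquare$$

Let $\tau^\Pi$ be the one-form $\tau$ of the section $M^\Pi$. By Lemma 1, the section is integrable if and only if $d\tau^\Pi=0$.

Parametrize $\Pi$ by $x+su+tv$, denote partial derivatives by subscripts, and put
$$a=M(u,u),\quad b=M(u,v),\quad c=M(v,v),$$
$$\Delta=ac-b^2,\quad P=a_t-b_s,\quad Q=b_t-c_s.$$

**Lemma 2.** *We have*
$$\tau^\Pi(u)=\frac{bP-aQ}{\Delta},\qquad \tau^\Pi(v)=\frac{cP-bQ}{\Delta}. \tag{8}$$
*Where $B=0$, the form $\tau^\Pi$ is the restriction of $\tau$ to $\Pi$. Where (6) holds,*
$$\tau^\Pi=\tfrac32\,d\log\Delta-2\alpha|_\Pi. \tag{9}$$

*Proof.* The tensor $B$ of the section vanishes. Evaluating it at $(u,v,u)$ and $(u,v,v)$ gives
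$$P=a\,\tau^\Pi(v)-b\,\tau^\Pi(u),\qquad Q=b\,\tau^\Pi(v)-c\,\tau^\Pi(u).$$
The unique solution is (8). Where $B=0$, the form $\tau$ solves the same equations.

Both sides of (9) are independent of the basis $(u,v)$. So we may assume that $a=c=1$ and $b=0$ at the point considered, with $u$ an arbitrary $M_x$-unit vector parallel to $\Pi$. Comparing coefficients in (6) gives $a_s=\alpha(u)$ and $c_s+2b_t=\alpha(u)$. Therefore
$$\tau^\Pi(u)=c_s-b_t=\tfrac32(a_s+c_s)-2\alpha(u)=\tfrac32\Delta_s-2\alpha(u).\qquad\blacksquare$$

### Proof of Proposition 1

1) We have $\nabla D_z(x)=\nabla^2h(x)(x-z)$, and the Hessian of $D_z$ is bounded uniformly for $x,z\in S$. Taylor's formula gives
$$D_z(x^+)=D_z(x)-\lambda\phi(x)\langle F(x),x-z\rangle+O(\lambda^2|F(x)|^2).$$
With (2), this proves (3).

For an orbit in $S$, summing (3) gives $F(x^k)\to0$. Any cluster point $\bar z$ is then a fixed point in $S$. By (3), $D_{\bar z}(x^k)$ is nonincreasing, so it tends to $0$. Strong convexity of $h$ on $S$ gives $x^k\to\bar z$. A general compact set is handled by passing to its convex hull.

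2) Put $v=K(x)^{-1}F(x)$ and $t=\lambda\phi(x)$, so that $x^+=x-tv$. The residual is $2$-Lipschitz and is bounded on $S$ independently of $R$. Expanding $K(x^+)^{-1}$ about $x$ gives
$$E(x^+)-E(x)=2\langle v,F(x^+)-F(x)\rangle+t\,\partial_vK(v,v)+O(t^2|v|^2).$$
The middle term vanishes. By (2), the first is at most $-2(1-q)t|v|^2$. Since $|v|^2$ is comparable to $E(x)$ on $S$, this proves (4).

The Cauchy–Schwarz inequality, (2) and (7) give, for $x\ne z$,
$$E(x)\ge\frac{\langle F(x),x-z\rangle^2}{K_x(x-z,x-z)}\ge\frac{(1-q)^2}{\|K(z)\|}\,|x-z|^2.$$
So orbits in $S$ converge linearly. If $\Omega=\mathbb R^n$, the set $\{E\le E(x^0)\}$ is compact. Take for $S$ a ball that contains its unit neighborhood. For small $\lambda$, inequality (4) then keeps the orbit in $\{E\le E(x^0)\}$. $\blacksquare$

### Proof of Proposition 2

Choose $z\in\Omega\cap\Pi$ with $d\tau^\Pi(z)\ne0$. Write $x=z+p+w$, with $p$ parallel and $w$ orthogonal to $\Pi$. Use orthonormal coordinates for $p$, and let $Jp=(-p_2,p_1)$. After scaling $\Lambda$, we may assume that $mI\preceq\Lambda\preceq I$ near $z$. We treat all $\lambda\in(0,1]$.

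*Step 1: a function that increases under rotation.* Let $d\tau^\Pi(z)=\kappa\,dp_1\wedge dp_2$. Choose a quadratic polynomial $\psi$ such that
$$\tau^\Pi+d\psi=\tfrac\kappa2\langle Jp,dp\rangle+O(|p|^2).$$
Set $N=e^\psi M^\Pi$ and $\omega=\langle N(p)p,dp\rangle$. Since the tensor $B$ of $N$ vanishes,
$$d\omega=(\tau^\Pi+d\psi)\wedge\omega=f\,dp_1\wedge dp_2,\qquad f(p)=-\tfrac\kappa2\langle N(0)p,p\rangle+O(|p|^3).$$
Let
$$g(p)=\int_0^1tf(tp)\,dt=-\tfrac\kappa8\langle N(0)p,p\rangle+O(|p|^3).$$
Then $\omega-g\langle Jp,dp\rangle$ is closed. Hence there is a smooth function $V$ with
$$\nabla V=Np-gJp,\qquad V(p)=\tfrac12\langle N(0)p,p\rangle+O(|p|^3).$$
The planar vector field $\xi=(M^\Pi)^{-1}\nabla V$ satisfies
$$\langle\xi,Jp\rangle=-g\,\langle(M^\Pi)^{-1}Jp,Jp\rangle.$$
Fix a small $\rho>0$ such that $V>0$ and $\kappa\langle\xi,Jp\rangle>0$ for $0<|p|\le3\rho$.

Extend $V$ off the plane by
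$$U(x)=V(p)+\langle M(z+p)\xi(p),w\rangle.$$
This extension is chosen so that $\nabla U(x)=M(x)\xi(p)+O(|w|)$.

*Step 2: the operator.* Take the hyperplane $\{p_2=0\}$, and the line in $\Pi$ through $z$ that makes an angle $\vartheta$ with the $p_1$-axis. Their Douglas–Rachford operator is the mean of the identity and the product of the two reflections. It equals
$$R(x)=z+\cos\vartheta\,(\cos\vartheta\,p+\sin\vartheta\,Jp).$$
This is a contraction with factor $\cos\vartheta$, and
$$F(x)=w+\sin^2\vartheta\,p-\sin\vartheta\cos\vartheta\,Jp.$$
The compression of $\Lambda$ to the $w$-space has its spectrum in $[m,1]$. Therefore
$$|w^+|\le(1-\lambda m)|w|+\lambda|\vartheta||p|,\qquad |p^+-p|\le\lambda(|w|+|\vartheta||p|). \tag{10}$$

Let $2\ell$ be the minimum of $V$ on $\rho\le|p|\le2\rho$, and define
$$\mathcal Z=\{|p|\le2\rho,\ |w|\le4\rho|\vartheta|/m\},\qquad S=\{x\in\mathcal Z:U(x)\le\ell\}.$$
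On $\mathcal Z$ we have $F=O(\vartheta)$. Since $\langle\xi,w\rangle=0$, it follows that
$$U(x^+)-U(x)=-\lambda\langle\xi,F(x)\rangle+O(\lambda\vartheta^2)=\lambda\vartheta\langle\xi,Jp\rangle+O(\lambda\vartheta^2).$$
Fix $\vartheta$ small and of the same sign as $\kappa$. For all $\lambda\in(0,1]$ we then have:

- (i) $|p|<\rho$ on $S$, because $U=V+O(\vartheta)$ on $\mathcal Z$.
- (ii) If $x\in S$, then $x^+\in\mathcal Z$, by (i) and (10).
- (iii) If $x\in\mathcal Z$ and $U(x)\ge\ell$, then $U(x^+)>U(x)$, because $|p|$ is bounded below at such points, uniformly in $\vartheta$.

*Step 3: the orbit.* The point $z$ is interior to $S$. The derivative $T$ of $x\mapsto x^+$ at $z$ satisfies
$$M_z(Ty,Ty)\le M_z(y,y)-\lambda\big(2\langle F'y,y\rangle-|F'y|^2\big)\le M_z(y,y)-\lambda\sin^2\vartheta\,|y|^2.$$
So $z$ attracts a small invariant ellipsoid contained in $S$.

Let $\mathcal Z_1$ be the set of points of $\mathcal Z$ whose orbits stay in $S$ and tend to $z$. Let $\mathcal Z_2$ be the set of points of $\mathcal Z$ whose orbits contain a point outside $S$. These sets are disjoint and nonempty.

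By (ii), an orbit can leave $S$ only by reaching $U>\ell$, so $\mathcal Z_2$ is open in $\mathcal Z$. By (iii), an orbit from $\mathcal Z_1$ always has $U<\ell$. It enters the interior of the attracted ellipsoid after finitely many steps, so (ii) shows that $\mathcal Z_1$ is open in $\mathcal Z$ too.

Since $\mathcal Z$ is connected, some point belongs to neither set. Its orbit stays in $S$ and does not tend to $z$. It has no other limit, since a limit would be a zero of $F$. $\blacksquare$

### Proof of Theorem 3

Sections of a Hessian are Hessians, and (9) shows that sections of a Killing field are integrable. For the converse, we may assume that $n\ge3$.

*Step 1: at each point, either $B=0$ or (6) holds.* Fix $x$. By (8), the identity $d\tau^\Pi=0$ at $x$ reads
$$\Delta\big[(cP-bQ)_s-(bP-aQ)_t\big]-(cP-bQ)\Delta_s+(bP-aQ)\Delta_t=0. \tag{11}$$
The left side is a polynomial in $(u,v)$, with coefficients given by $M$ and its first two derivatives at $x$. It vanishes for all independent real $u,v$. Hence it vanishes on $\mathbb C^n\times\mathbb C^n$, with all tensors extended complex-multilinearly.

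Restrict it to
$$\mathcal V=\{(u,v)\in\mathbb C^n\times\mathbb C^n:\ u\ne0,\ M(u,u)=M(u,v)=0\}.$$
There $a=b=\Delta=0$ and $\Delta_s=ca_s$. So (11) becomes $c^2Pa_s=0$, that is,
$$M(v,v)^2\cdot C(u,v,u)\cdot\partial_uM(u,u)=0\quad\text{on }\mathcal V.$$

A nonzero null vector $u$ is a positive multiple of $e_1+ie_2$ for an $M_x$-orthonormal real pair. For $n\ge3$, these vectors form a connected complex manifold. The set $\mathcal V$ is a holomorphic vector bundle over it, so it is a connected complex manifold too. One of the three factors therefore vanishes identically on $\mathcal V$.

- It is not the first, as $(u,v)=(e_1+ie_2,e_3)$ shows.
- If it is the second, the real part of $C(e_1+ie_2,e_3,e_1+ie_2)=0$ is condition a) of Lemma 1. So $B=0$.
- If it is the third, the cubic $\partial_uM(u,u)$ vanishes on the zero set of the irreducible quadratic $M(u,u)$. It is then divisible by that quadratic, which is (6).

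*Step 2: the same alternative holds throughout $\Omega$.* If $B\equiv0$, Lemma 2 shows that $d\tau$ vanishes on every plane. So $\Lambda$ is of Hessian type.

Otherwise, let $\mathcal O$ be a connected component of the open set on which $B$ does not vanish to infinite order. On a dense subset of $\mathcal O$ we have $B\ne0$. By Step 1 and continuity, (6) holds on $\mathcal O$, and (9) gives $d\alpha=0$ there. On every ball in $\mathcal O$, the field $M$ is thus a positive function times a polynomial Killing field. In particular, $\hat M=M/\operatorname{tr}M$ is real analytic on $\mathcal O$.

Take the polynomial $K$ from one such ball. The identity $K=(\operatorname{tr}K)\hat M$ extends to $\mathcal O$ by analyticity, and to its closure in $\Omega$ by continuity.

Suppose that $\mathcal O$ has a boundary point $y\in\Omega$. Then $B$ vanishes to infinite order at $y$. Applying (7) with $x$ in the chosen ball gives $K_y\ne0$, and hence $\operatorname{tr}K_y\ne0$. So $K/\operatorname{tr}K$ is an analytic field near $y$. It agrees there with $\hat M$ on $\mathcal O$, and so has the same Taylor series at $y$.

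Its tensor $B$ is analytic and vanishes to infinite order at $y$, hence vanishes near $y$. The tensor $B$ of $M$ then vanishes on a nonempty open subset of $\mathcal O$, a contradiction. Therefore $\mathcal O=\Omega$, and $\Lambda$ is of Killing type. $\blacksquare$

### Proof of Proposition 3

Write $\Lambda=\phi K^{-1}$, and compute $B$ and $C$ for $K$. All sections are integrable, so $B\equiv0$ would give Hessian type. By Lemma 1, $n\ge3$, and at some point $z$ there is a $K_z$-orthonormal triple with $C(e_1,e_2,e_3)\ne0$.

A change of variables $x=z+Ly$ replaces $K$ by $L^TKL$ and $F$ by $L^TF$, and it preserves the form of (1). The operator $I-\epsilon F$ is nonexpansive exactly when $F$ is $\epsilon/2$-cocoercive, and the change alters cocoercivity constants by at most a fixed factor. Fixed factors in $F$ can be absorbed into $\lambda$. So we may assume that $z=0$, that $K(0)=I$, and that the $e_i$ are coordinate vectors. It suffices to construct $F$ with $I-F/6$ nonexpansive.

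Write $x=p+w$ with $p\in\operatorname{span}(e_1,e_2)$ and $w$ orthogonal to it, and let $r=|p|$. Let $J$ be the quarter turn of this plane, extended by zero.

*Step 1: an amplitude and a slow coordinate.* Put
$$X=K^{-1}p,\qquad Y=K^{-1}Jp,\qquad E=\langle Y,Jp\rangle.$$
Then $dE(\zeta)=2\langle Y,J\zeta\rangle-\partial_\zeta K(Y,Y)$. Since $J$ is skew and $K$ is Killing, $dE(Y)=0$. Near the origin,
$$\tfrac12r^2\le E\le2r^2,\qquad \tfrac32r^2\le dE(X)\le\tfrac52r^2. \tag{12}$$

Both $X$ and $Y$ lie in the plane $\mathcal H_x=K(x)^{-1}\operatorname{span}(e_1,e_2)$. Near the origin, let $Z_1,Z_2$ be the vector fields in $\mathcal H$ with $Z_ip_j=\delta_{ij}$. Their bracket annihilates $p_1$ and $p_2$, so it is tangent to $\{p=0\}$. The one-form $\omega=K(e_3,\cdot)$ vanishes on $\mathcal H$. Hence, at the origin,
$$\omega([Z_1,Z_2])=-d\omega(Z_1,Z_2)=C(e_1,e_2,e_3)\ne0.$$
By the flow-box theorem, there are local coordinates $g(w)\in\mathbb R^{n-2}$ with $g(0)=0$ such that $[Z_1,Z_2]g=\mathbf e:=(1,0,\dots,0)$ on $\{p=0\}$. Define
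$$W=g-\sum_ip_i\,Z_ig+\tfrac12\sum_{i,j}p_ip_j\,Z_iZ_jg.$$
Differentiation gives $Z_kW=\frac12\sum_ip_i[Z_i,Z_k]g+O(r^2)$. So, for $\zeta\in\mathcal H$,
$$dW(\zeta)=\tfrac12\langle Jp,\zeta\rangle\,\mathbf e+O(r^2|\zeta|).$$
In particular,
$$dW(Y)=\tfrac12E\,\mathbf e+O(r^3),\qquad dW(X)=O(r^2). \tag{13}$$

The pair $(p,W)$ is a chart near the origin. Fix $\eta>0$ such that $S=\{r\le\eta,\ |W|\le\eta\}$ is compact in this chart and (12) holds on $S$. Set $\delta=\eta/64$.

*Step 2: the operator.* Let $\rho_1>0$ be small and $a_0=1$. For $j\ge1$, define
$$N_j=\delta/\rho_j^2,\qquad \rho_{j+1}=\tfrac1{16}\rho_je^{-N_j},\qquad a_j=\frac{a_{j-1}}{2N_j^2}.$$
We require $N_1\ge3$. Define continuous functions of $r>0$ by the following values, interpolating affinely in $\log r$ on the remaining intervals:

- $a=1$ on $[2\rho_1,\infty)$, and $a=a_j$ on $[2\rho_{j+1},\rho_j]$.
- $b_j=N_ja_j$ on $[\rho_j,2\rho_j]$, and $b_j=0$ outside $(16\rho_{j+1},4\rho_j)$.

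Let $b=\sum_j\sigma_jb_j$, with signs $\sigma_j=\pm1$ to be chosen. The supports of the $b_j$ are disjoint, and for all choices of signs,
$$0<a\le1,\qquad 0\le ra'\le2,\qquad |rb'|\le a,\qquad b^2\le a.$$
Set
$$F(x)=a(r)\,p+b(r)\,Jp,$$
with $F=0$ on $\{p=0\}$. This map is Lipschitz. Let $\zeta_p$ be the planar part of a vector $\zeta$ and let $\zeta_r=\langle\zeta,p\rangle/r$. Almost everywhere,
$$F'\zeta=a\zeta_p+bJ\zeta+\zeta_r(a'p+b'Jp).$$
The four bounds above give
$$\langle F'\zeta,\zeta\rangle\ge\tfrac a2|\zeta_p|^2+ra'\zeta_r^2,\qquad |F'\zeta|^2\le6a|\zeta_p|^2+4ra'\zeta_r^2.$$
Thus $|F'\zeta|^2\le12\langle F'\zeta,\zeta\rangle$, and $I-F/6$ is nonexpansive. It fixes the origin.

*Step 3: the orbit stays in $S$.* The iteration is $x^+=x-t(aX+bY)$ with $t=\lambda\phi(x)$, and $|x^+-x|^2=O(t^2ar^2)$. For $x\in S$ and small $\lambda$, (12) and (13) give
$$tar^2\le E(x)-E(x^+)\le3tar^2\le\tfrac12E(x), \tag{14}$$
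$$W(x^+)-W(x)=-\tfrac12tbE\,\mathbf e+O(t|b|r^3)+O(tar^2). \tag{15}$$
The constants and the threshold on $\lambda$ do not depend on $\rho_1$ or on the signs.

Start at the point with $p=16\rho_1e_1$ and $W=0$. Let $\Sigma_k$ be the sum of the terms $-\frac12tbE$ over the first $k$ steps, and let $k_j$ be the first index with $r\le4\rho_j$. The orbit up to index $k_j$ does not depend on $\sigma_j,\sigma_{j+1},\dots$ We may therefore choose $\sigma_j=1$ if $\Sigma_{k_j}\ge0$, and $\sigma_j=-1$ otherwise.

While the orbit is in $S$, the function $E$ decreases. By (12), $r$ never exceeds twice any of its earlier values. Hence $b=\sigma_jb_j$ during *stage $j$*, that is, for $k_j\le k<k_{j+1}$. Since $b_j\le N_ja$, (14) gives
$$\sum_{\text{stage }j}t|b|r^2\le N_jE(x^{k_j})\le32\delta.$$
By the choice of signs, $|\Sigma_k|\le32\delta=\eta/2$.

The error terms in (15) have absolute sum $O\big(\delta\sum_j\rho_j+E(x^0)\big)=O(\rho_1)$. Take $\rho_1$ so small that this sum is at most $\eta/2$ and $32\rho_1\le\eta$. By induction, the orbit stays in $S$.

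*Step 4: the orbit does not converge.* Since $a>0$, (14) forces $E(x^k)\to0$. So every $k_j$ is finite.

Consider the steps with $E(x^k)\in[\rho_j^2/8,\rho_j^2/2]$. They have $r\in[\rho_j/4,\rho_j]$, so they belong to stage $j$ and satisfy
$$|b|\ge(N_j-\log4)\,a\ge\tfrac12N_ja.$$
A single step at most halves $E$, so together these steps reduce $E$ by at least $\rho_j^2/8$. By (12) and (14),
$$|\Sigma_{k_{j+1}}-\Sigma_{k_j}|\ge\frac14\sum_{\text{stage }j}t|b|r^2\ge\frac14\cdot\frac{N_j}2\cdot\frac13\cdot\frac{\rho_j^2}8=\frac\delta{192}.$$
Thus $\{\Sigma_k\}$ does not converge. The errors in (15) are summable, so $\{W(x^k)\}$ does not converge either. $\blacksquare$

### Proof of Theorems 1 and 2

Sufficiency is Proposition 1. If $\Lambda$ is $q$-admissible for every $q<1$, Proposition 2 shows that all sections are integrable, and Theorem 3 gives the two types. If $\Lambda$ is $1$-admissible, the same conclusion holds, and Proposition 3 excludes the fields of Killing type that are not of Hessian type. $\blacksquare$

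### Proof of Corollary 1

Suppose that $\Lambda$ is of Hessian type, and let $z$ be a fixed point. Then $\nabla D_z=\phi M(x-z)$, with $I\preceq M\preceq I/m$. So $D_z$ increases strictly along rays from $z$. It is also nondecreasing along every planar spiral about $z$ whose radius grows like $e^{\theta/m}$ in the angle $\theta$. Such a spiral from $x^0$ reaches any given ray within the angle $\pi$. Hence
$$\{D_z\le D_z(x^0)\}\subset\{|x-z|\le e^{\pi/m}|x^0-z|\}.$$
Apply (3) on a ball containing the unit neighborhoods of all these sets, for $x^0$ and $z$ in the given ball. For small $\lambda$, the orbit remains in its sublevel set and converges. This proves 1), which excludes 2).

Suppose now that $\Lambda$ is not of Hessian type. If $\Lambda=\phi K^{-1}$ with $K$ Killing, then (7) with $y=0$ bounds the smallest eigenvalue of $K(x)$ from above. The condition number of $K$ is bounded, so the polynomial $K$ is bounded, hence constant. This would give Hessian type. By Theorem 3, some section is therefore not integrable.

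Use the construction in the proof of Proposition 2. Now (10) holds on all of $\mathbb R^n$. For small $\vartheta$, it shows that the cone
$$\mathcal C=\{|w|\le2|\vartheta||p|/m\}$$
is invariant. Let $x\in\mathcal C\setminus S$. If $|p|>2\rho$, then $|p^+|>\rho$, and $x^+\notin S$ by (i). If $|p|\le2\rho$, then $x\in\mathcal Z$ and $U(x)>\ell$, and $x^+\notin S$ by (iii).

So $\mathcal C\setminus S$ is invariant for every $\lambda\in(0,1]$. It has nonempty interior and is disjoint from the neighborhood $S$ of $z$. This proves 2). $\blacksquare$
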